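# Relative-Error Low-Rank Approximation under Monotone and Banded Masks via Spectral Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study low-rank approximation of an arbitrary matrix when the error is counted only on the entries selected by a mask. Our focus is on monotone masks, which model dropout and causal attention, and on banded masks. The known polynomial-time guarantees for these masks have additive error and a rank that grows with the dimension. We obtain relative error with a rank independent of the dimension. For monotone masks, and more generally for laminar masks, a deterministic algorithm returns a rank-$k$ matrix whose squared error is within a factor $(k+1)/(k+1-r)$ of the best rank-$r$ error. The factor is $r+1$ with no increase in rank, and $1+\epsilon$ at rank $O(r/\epsilon)$. For banded masks we obtain the factor $1+\epsilon$ at rank $O(r\epsilon^{-2}\log(2r/\epsilon))$, for every bandwidth. These bounds hold up to an arbitrarily small tolerance, which is necessary because the optimum need not be attained, and which does not affect the number of arithmetic operations. As an application, any causal linear map can be compressed into a near-optimal linear recurrence, with guarantees independent of the sequence length.

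## 1 Introduction

Given a matrix $A\in\mathbb R^{m\times n}$ and a mask $W\in\{0,1\}^{m\times n}$, masked low-rank approximation asks for a low-rank matrix that fits $A$ on the observed entries, which are those with $W_{ij}=1$. We write

$$
\mathrm{cost}(L)=\|W\circ(A-L)\|_F^2,\qquad \mathrm{OPT}_r=\inf_{\mathrm{rank}(L)\le r}\mathrm{cost}(L). \tag{1.1}
$$

This is the least-squares problem for a linear model with $r$ latent variables and missing data. For general masks it is NP-hard already at $r=1$ (Gillis and Glineur, 2011).

Many masks that occur in learning are structured. A *monotone* mask observes a prefix of each row. It describes subjects who drop out of a study (Little and Rubin, 2002). It also describes causal linear attention, whose mixing matrix is the lower triangle of a low-rank matrix (Katharopoulos et al., 2020). A *banded* mask hides the entries with $|i-j|<w$, so that (1.1) becomes approximation by a low-rank plus banded matrix.

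For both families, Musco et al. (2021) compute a matrix $L$ of rank $r\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ with

$$
\mathrm{cost}(L)\le \mathrm{OPT}_r+2\epsilon\|W\circ A\|_F^2+\epsilon\|(1-W)\circ L_{\rm opt}\|_F^2, \tag{1.2}
$$

where $L_{\rm opt}$ is an optimal rank-$r$ solution. They left open whether relative error is achievable. The question matters because the second term in (1.2) dominates whenever the model fits well, and the third is not controlled by the size of the data.

These masks resist the usual tools. The $n\times n$ triangular mask has rank $n$ and an entirely missing submatrix of order $\lfloor n/2\rfloor$, and it takes $n$ fully observed rectangles to cover its ones.

In this paper, we answer the question for both families, with no assumption on $A$.

| Mask | Output rank | Factor on $\mathrm{OPT}_r$ | Result |
|---|---|---|---|
| Monotone or laminar | $r$ | $r+1$ | Theorem 4.1 |
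| Monotone or laminar | $r+\lceil r/\epsilon\rceil-1$ | $1+\epsilon$ | Theorem 4.1 |
| One missing interval per row | $O(r^2/\epsilon^2)$ | $1+\epsilon$ | Theorem 4.4 |
| Banded, any bandwidth | $O(r\epsilon^{-2}\log(2r/\epsilon))$ | $1+\epsilon$ | Theorem 4.5 |

Our main algorithm sweeps through the columns while keeping a small sketch. It deletes coordinates as they become unobserved, and shrinks the spectrum as in Frequent Directions (Liberty, 2013). Deleting a coordinate cannot move the sketch away from the restriction of a competing subspace, so the total shrinkage gives a lower bound on the optimum. The sketches live on different sets of rows, and no single one of them is a solution. A backward sweep joins them into one subspace, whose error is bounded by the same total shrinkage. Errors therefore do not compound along the sequence.

Section 2 discusses earlier work. Section 3 describes the algorithms, Section 4 states their guarantees, and Section 5 applies them to sequence models. Section 6 concludes, and the appendices contain the proofs.

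**Notation** We use $\circ$ for the entrywise product, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\preceq$ for the positive semidefinite order. The column space of $X$ is $\mathrm{col}(X)$. Its submatrix on rows $R$ and columns $J$ is $X_{R,J}$, and $\bar J$ is the complement of $J$ in $[n]=\{1,\dots,n\}$. All projections are orthogonal. We assume $1\le r\le\min\{m,n\}$. Running times count exact arithmetic operations, with the singular value decomposition (SVD) as a primitive at its usual cost.

## 2 Related Work

The closest work is Musco et al. (2021), who derive (1.2) from two-sided communication protocols for the Greater-Than function. Bhaskara et al. (2021) give additive guarantees for general weights. Razenshteyn et al. (2016) obtain relative error in time exponential in the rank of $W$ or in its number of distinct columns. Woodruff and Yasuda (2024) obtain relative error with a reweighted matrix of rank $r\cdot\mathrm{rank}(W)$. For the triangular mask these parameters of $W$ all equal $n$.

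A second line of work concerns semiseparable matrices. Exact minimum-rank completion of triangular patterns is classical (Woerdeman, 1989). So are Hankel-norm reduction of time-varying systems (Dewilde and van der Veen, 1998) and compression by successive truncated SVDs (Chandrasekaran et al., 2005). Splitting the triangle dyadically and approximating each rectangle separately leads to recurrences of dimension $O(r\log n)$. For the related hierarchically semiseparable format, Amsel et al. (2025) prove a squared Frobenius approximation factor $O(\log(n/r))$. We know of no earlier polynomial-time guarantee for monotone or banded masks in which both the rank and the approximation factor are independent of the dimension.

Several ingredients of our proofs come from earlier work. The shrinkage step is due to Liberty (2013). Ghashami and Phillips (2014) proved the factor $(k+1)/(k+1-r)$ for it when no entry is missing, and Lemma A.2 extends their counting argument. Lemma A.1 is a tree version of the classical triangular completion. Lemma A.6 is a block version of the coherence-reducing reweighting of Cohen et al. (2015). Musco et al. (2021) used random hashing, and the fact that a low-rank matrix has few heavy coordinates, for diagonal and sparse masks.

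## 3 The Proposed Algorithms

We first define the masks and then give an algorithm for each class.

### 3.1 Laminar, Interval and Windowed Masks

A mask is *laminar* if the observed row sets of any two columns are nested or disjoint. Monotone masks are laminar. So is the mask that lets each node of a forest attend to its ancestors.

We need a coordinate-free version. A *laminar instance* consists of vectors $a_1,\dots,a_n\in\mathbb R^m$ and projections $P_1,\dots,P_n$, any two of which have nested or orthogonal ranges. The objective at a subspace $\mathcal U$ is

$$
f(\mathcal U)=\sum_{t=1}^n\min_{u\in\mathcal U}\|P_t(a_t-u)\|_2^2. \tag{3.1}
$$

For a laminar mask, $a_t$ is column $t$ of $A$ and $P_t$ keeps its observed coordinates. The minimizers in (3.1) then form a matrix with cost $f(\mathcal U)$ and rank at most $\dim\mathcal U$.

Discard indices with $P_t=0$, and sort the others by nonincreasing rank of $P_t$. Set $P_0=I$. The *parent* $\pi(t)$ is the largest $s<t$ with $\mathrm{col}(P_t)\subseteq\mathrm{col}(P_s)$. This defines a tree rooted at $0$, and $\mathrm{ch}(t)$ denotes the children of $t$. Siblings $s<t$ have orthogonal ranges, since otherwise $\pi(t)\ge s>\pi(s)$. Hence any two nodes, neither of which is an ancestor of the other, have orthogonal ranges.

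In an *interval mask*, the missing set of each row $i$ is empty or an interval $[\alpha_i,\beta_i]$. A group of its rows is *windowed* if $[n]$ can be partitioned into intervals $I_b$, with anchors $z_b\in I_b$, such that each nonempty missing set in the group satisfies $z_b\in[\alpha_i,\beta_i]\subseteq I_b$ for some $b$. We attach row $i$ to that window, and attach fully observed rows arbitrarily. The mask is *$\chi$-windowed* if its rows split into at most $\chi$ windowed groups.

### 3.2 The Algorithm for Laminar Masks

Algorithm 1 first checks for an exact fit. It then runs a forward sweep (Lines 2–5) and a backward sweep (Lines 6–7). Let $M^2=\sum_t\|P_ta_t\|_2^2$.

**Algorithm 1** Two-Sweep Shrinkage

**Input:** a laminar instance, a dimension $k\ge0$, a tolerance $\eta>0$.

1. If the procedure of Lemma A.1 finds $\mathcal U$ with $\dim\mathcal U\le k$ and $f(\mathcal U)=0$, return it.
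2. Set $B_0=0\in\mathbb R^{m\times k}$. For $t=1,\dots,n$, execute Lines 3–5.
3. Form $G_t=P_t[B_{\pi(t)},\,a_t]$. Let $\sigma_1\ge\dots\ge\sigma_{k+1}$ be its singular values and $v_1,\dots,v_{k+1}$ its right singular vectors. Set $\delta_t=\sigma_{k+1}^2$.
4. Let $C_t\in\mathbb R^{(k+1)\times k}$ have columns $\sqrt{1-\delta_t/\sigma_i^2}\;v_i$ for $i\le k$, with $0/0=0$.
5. Set $B_t=G_tC_t$. Write $C_t^\top=[H_t,\,h_t]$, where $H_t\in\mathbb R^{k\times k}$.
6. Set $\gamma=\min\{1,\eta/(3n^5M^2)\}$. Obtain $\widetilde H_t$ from $H_t$ by raising each singular value below $\gamma$ to $\gamma$.
7. For $t=n,\dots,0$, set
$$O_t=\Big(I-\sum_{s\in\mathrm{ch}(t)}P_s\Big)B_t,\qquad \widetilde Y_t=O_t+\sum_{s\in\mathrm{ch}(t)}\widetilde Y_s\widetilde H_s.$$

**Output:** $\mathcal U=\mathrm{col}(\widetilde Y_0)$.

### 3.3 The Algorithms for Interval and Banded Masks

Fix $\epsilon\in(0,1]$, and put $\theta=\epsilon/25$ and $\kappa=\lceil1/\epsilon\rceil+1$. To *fit* a column in a subspace means to solve the least-squares problem on its observed entries.

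We use two devices. First, suppose the missing intervals of some rows all contain a column $z$. On these rows, the missing sets of the columns $j\le z$ are nested, and so are those of the columns $j>z$. Algorithm 1 therefore applies on each side.

Second, suppose all missing entries of the rows $R$ lie in the columns $J$. Then $A_{R,\bar J}$ is fully observed. We denote by $\mathcal S(R,J)$ the span of its top $2r$ left singular vectors, or its column space if its rank is smaller.

Algorithm 2 combines these devices by searching for cut columns.

**Algorithm 2** Interval Masks

1. Approximate the fully observed rows by their rank-$r$ truncated SVD.
2. For all integers $0\le y<z\le n+1$, let $J=\{y+1,\dots,z-1\}$ and
$$R=\{i:y<\alpha_i\le\beta_i<z\},\qquad R'=\{i:y<\alpha_i\le z\le\beta_i\}.$$
On the rows $R$, fit every column in $\mathcal S(R,J)$. On the rows $R'$, apply Algorithm 1 on each side of $z$, with $k=\kappa r$ and tolerance $\eta/(4n+4)$. Let $c(y,z)$ be the total cost on $R\cup R'$.
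3. By dynamic programming, find $0=z_0<\dots<z_N=n+1$ with $N\le r/\theta+1$ that minimizes $\sum_s c(z_{s-1},z_s)$.

**Output:** the matrix formed by stacking the corresponding fits.

Algorithm 3 reduces the rank by letting many windows share one subspace. Its parameters are

$$
q=\lceil e^2/\theta\rceil,\qquad \lambda=\theta/\log(2\chi rq),\qquad K=2\kappa\lfloor r/\lambda\rfloor .
$$

**Algorithm 3** Windowed Masks

Execute the following for each group of rows.

1. Give each window an independent uniform color in $[q]$. Let $J_c$ be the union of the windows of color $c$, let $R_c$ be the rows attached to them, and set $\mathcal S_c=\mathcal S(R_c,J_c)$.
2. Split each window $I_b$ of color $c$ into the halves $j\le z_b$ and $j>z_b$. Each half defines an instance in $\mathbb R^{R_c}$, in which $a_j=A_{R_c,j}$ and $P_j$ projects onto the orthogonal complement of
$$\mathcal S_c+\mathrm{span}\{e_i:i\in R_c,\ W_{ij}=0\}.$$
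These subspaces are nested, so the instance is laminar.
3. Run Algorithm 1 on each half for $k=0,\dots,K$, with tolerance $\eta/(4\chi n)$.
4. By dynamic programming, choose one $k$ per half, with sum at most $K$, to minimize the sum of the objectives.
5. On the rows $R_c$, fit each column $j\notin J_c$ in $\mathcal S_c$. Fit each column $j\in J_c$ in $\mathcal S_c+\mathcal U$, where $\mathcal U$ is the subspace chosen for its half.

**Output:** the matrix formed by stacking the fits for all groups and colors.

## 4 Main Theory

We now state the guarantees. Throughout, $A$ and $\eta>0$ are arbitrary.

**Theorem 4.1.** Let $W$ be laminar and $k\ge r$. In $O(mnk^2)$ operations, Algorithm 1 yields a matrix $L$ of rank at most $k$ with

$$
\mathrm{cost}(L)\le\frac{k+1}{k+1-r}\,\mathrm{OPT}_r+\eta. \tag{4.1}
$$

If some matrix of rank at most $k$ has cost zero, then $\mathrm{cost}(L)=0$.

**Remark 4.2.** No algorithm can satisfy (4.1) with $\eta=0$ on all inputs. Let $A=I_n$, and observe the entries with $i\ge j$. The rank-one matrices $(x^{i-j})_{ij}$ have cost tending to zero as $x\to0$, so $\mathrm{OPT}_1=0$. Yet every exact fit is unit upper triangular and has rank $n$. Our guarantees concern only the observed entries. As in this example, the other entries of $L$ can be very large.

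**Remark 4.3.** For laminar masks, the tolerance is needed only when the optimum is zero and unattained. Let $\Delta=\sum_t\delta_t$ be computed by the forward sweep with $k=r$. Lemmas A.2 and A.4 give $\Delta\le\mathrm{OPT}_r\le(r+1)\Delta$. Whenever $\mathrm{OPT}_r>0$, the choice $\eta=\epsilon\Delta$ thus makes (4.1) purely multiplicative, at the price of adding $\epsilon$ to the factor.

The next result allows missing intervals of arbitrary positions and lengths.

**Theorem 4.4.** Let $W$ be an interval mask. Algorithm 2 is deterministic, uses $\mathrm{poly}(m,n,1/\epsilon)$ operations, and returns $L$ of rank $O(r^2/\epsilon^2)$ with

$$
\mathrm{cost}(L)\le(1+3\epsilon)\,\mathrm{OPT}_r+\eta. \tag{4.2}
$$

If some matrix of rank at most $r$ has cost zero, then $\mathrm{cost}(L)=0$.

For windowed masks, the rank can be made nearly linear in $r$.

**Theorem 4.5.** Let $W$ be $\chi$-windowed, with its groups and windows given. Algorithm 3 uses $\mathrm{poly}(m,n,1/\epsilon)$ operations and returns $L$ of rank

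$$
O\big(\chi r\epsilon^{-2}\log(2\chi r/\epsilon)\big).
$$

With probability at least $1/2$, it satisfies (4.2) and the exact-fit conclusion of Theorem 4.4. Explicit windows exist with $\chi=3$ for every $n\times n$ banded mask, and with $\chi=\lfloor\log_2n\rfloor+1$ for every interval mask.

**Remark 4.6.** Keeping the best of $T$ independent runs reduces the failure probability to $2^{-T}$. For monotone and banded masks, Theorems 4.1 and 4.5 replace both additive terms of (1.2) by relative error, and remove the dependence of the rank on $n$.

## 5 Application to Causal Sequence Models

A causal linear map on sequences of length $n$ is a lower triangular matrix $A$. Examples are a long convolution and the attention matrix of one head on a given input. A *linear recurrence of dimension $k$* maps $x$ to $y$ by

$$
s_0=0,\qquad s_t=H_ts_{t-1}+h_tx_t,\qquad y_t=o_t^\top s_t,\qquad s_t\in\mathbb R^k.
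$$

Its matrix is lower triangular, with $X_{ij}=o_i^\top H_i\cdots H_{j+1}h_j$ for $i\ge j$. Dao and Gu (2024) use this form to relate attention to state-space models. Bick et al. (2024) match such matrices in Frobenius norm as a step in distillation. The quantity $\|A-X\|_F^2$ is the expected squared output error on white-noise input.

**Corollary 5.1.** Let $A\in\mathbb R^{n\times n}$ be lower triangular and $k\ge r$. In $O(n^2k^2)$ operations one can compute a recurrence of dimension $k$, with $\|[H_t,h_t]\|_2\le1$ for all $t$, whose matrix $X$ satisfies

$$
\|A-X\|_F^2\le\frac{k+1}{k+1-r}\,\|A-X^*\|_F^2
$$

for the matrix $X^*$ of every recurrence of dimension $r$.

There is no tolerance here. The computed transitions are contractions, while the competing transitions are unrestricted. Both are general time-varying matrices, and we do not impose diagonal structure.

## 6 Conclusions

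We gave polynomial-time relative-error algorithms for low-rank approximation under monotone and banded masks, with rank independent of the size of the matrix. The monotone result extends to laminar masks and gives the factor $r+1$ without any extra rank. We have not shown that the tradeoff in (4.1) is optimal for polynomial time, and we do not treat bands in two or more spatial dimensions.

## A Proof of Main Theoretical Results

This appendix derives the main results from six lemmas, which are proved in Appendix B.

### A.1 Proof of Theorem 4.1

Consider any laminar instance. The first lemma handles exact fits.

**Lemma A.1.** One can decide in polynomial time whether some $\mathcal U$ with $\dim\mathcal U\le k$ has $f(\mathcal U)=0$, and find one if so. For a mask and $k\ge1$, this takes $O(mnk^2)$ operations.

The total shrinkage $\Delta=\sum_{t\ge1}\delta_t$ bounds the optimum from below.

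**Lemma A.2.** If $\dim\mathcal U^*\le\rho\le k$, then $(k+1-\rho)\Delta\le f(\mathcal U^*)$.

It also bounds the error of the backward sweep from above. Define the unperturbed sweep by

$$
Y_t=O_t+\sum_{s\in\mathrm{ch}(t)}Y_sH_s. \tag{A.1}
$$

**Lemma A.3.** We have $\sum_{t\ge1}\|P_ta_t-Y_th_t\|_2^2\le(k+1)\Delta$.

**Lemma A.4.** The subspace $\mathcal U=\mathrm{col}(\widetilde Y_0)$ satisfies $f(\mathcal U)\le(k+1)\Delta+\eta$.

*Proof of Theorem 4.1.* The output $\mathcal U$ has dimension at most $k$. Either Line 1 returns an exact fit, or Lemmas A.2 and A.4 apply. In both cases, for every laminar instance and every $\mathcal U^*$ with $\dim\mathcal U^*\le\rho\le k$,

$$
f(\mathcal U)\le\frac{k+1}{k+1-\rho}f(\mathcal U^*)+\eta,
\qquad\text{and}\qquad f(\mathcal U^*)=0\ \Rightarrow\ f(\mathcal U)=0. \tag{A.2}
$$

Take $\rho=r$ and the infimum over $\mathcal U^*$ to obtain (4.1). Take $\rho=k$ to obtain the exact-fit claim.

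For a mask, the tree is built in $O(mn)$ operations by recording, for each row, the last processed column that observes it. We may assume $k<m$, since otherwise we can return $A$. Each column then costs $O(mk^2)$ operations in the two sweeps and in its final least-squares fit. ∎

### A.2 Proof of Theorem 4.4

For every integer $\rho\ge0$, the choice $k=\kappa\rho$ makes the factor in (A.2) equal to

$$
1+\frac{\rho}{(\kappa-1)\rho+1}\le1+\epsilon. \tag{A.3}
$$

Fix $L^*$ of rank at most $r$ with $\mathrm{cost}(L^*)\le\mathrm{OPT}_r+\eta/8$, choosing an exact fit if there is one. Write $L^*=FV$, where $V\in\mathbb R^{r\times n}$ has orthonormal rows. Let $F_R$ denote the rows $R$ of $F$, let $V_J$ denote the columns $J$ of $V$, and let $\mathrm{cost}_R$ be the cost on the rows $R$.

The next lemma controls the use of $\mathcal S(R,J)$ on the columns $J$, which played no part in computing it.

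**Lemma A.5.** Suppose all missing entries of the rows $R$ lie in the columns $J$, and let $\Pi$ project onto $\mathcal S(R,J)$. Let $V'\in\mathbb R^{r\times|J|}$ satisfy $V'V'^\top\preceq(\epsilon/24)V_{\bar J}V_{\bar J}^\top$, and set

$$
X=\Pi F_RV_J+(I-\Pi)F_R(V_J-V').
$$

Then

$$
\|(I-\Pi)A_{R,\bar J}\|_F^2+(1+\epsilon)\|W_{R,J}\circ(A_{R,J}-X)\|_F^2\le(1+3\epsilon)\,\mathrm{cost}_R(L^*).
$$

*Proof of Theorem 4.4.* For any sequence of cuts, each $\alpha_i$ lies in exactly one interval $(z_{s-1},z_s]$. Hence the sets $R,R'$ of consecutive pairs of cuts partition the rows that have missing entries. The output therefore has rank at most

$$
r+(r/\theta+1)(2r+2\kappa r)=O(r^2/\epsilon^2).
$$

There are $O(n^2)$ pairs $(y,z)$, so the running time is polynomial. It remains to exhibit one good sequence of cuts.

Starting from $z_0=0$, let $z_s$ be the least $z>z_{s-1}$ for which the columns $z_{s-1}+1,\dots,z$ of $V$ have total squared norm greater than $\theta$. If there is no such $z$, set $z_s=n+1$ and stop. Since $\|V\|_F^2=r$, we have $N\le r/\theta+1$.

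For the columns $J$ strictly between two consecutive cuts,

$$
V_JV_J^\top\preceq\theta I,\qquad V_{\bar J}V_{\bar J}^\top\succeq(1-\theta)I.
$$

As $\theta/(1-\theta)\le\epsilon/24$, Lemma A.5 applies with $V'=V_J$. The columns of $X$ then lie in $\mathcal S(R,J)$. So the algorithm's cost on $R$ is at most $(1+3\epsilon)\mathrm{cost}_R(L^*)$.

By (A.2) and (A.3), its cost on $R'$ is at most $(1+\epsilon)\mathrm{cost}_{R'}(L^*)$ plus two tolerances. On the fully observed rows, its cost is at most that of $L^*$. There are at most $2n+2$ tolerances in total, so

$$
\mathrm{cost}(L)\le(1+3\epsilon)\mathrm{cost}(L^*)+\eta/2\le(1+3\epsilon)\mathrm{OPT}_r+\eta. \tag{A.4}
$$

If $\mathrm{cost}(L^*)=0$, the second part of (A.2) removes every tolerance, and $\mathrm{cost}(L)=0$. ∎

### A.3 Proof of Theorem 4.5

After a few directions are downweighted, no single window carries much of the row space of $L^*$. The following lemma makes this precise. It is used only in the analysis.

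**Lemma A.6.** Let $V_b$ be finitely many matrices with $r$ rows, and let $\lambda>0$. There are symmetric matrices $0\preceq\Omega_b\preceq I$ such that, with $\Gamma=\sum_bV_b\Omega_bV_b^\top$,

$$
V_b\Omega_bV_b^\top\preceq\lambda\Gamma\quad\text{for all }b,\qquad \sum_b\mathrm{rank}(I-\Omega_b)\le r/\lambda.
$$

*Proof of Theorem 4.5.* Each group contributes rank at most $2rq+K$, which gives the rank bound. There are at most $2\chi n(K+1)$ calls to Algorithm 1, so the running time is polynomial.

Take $L^*=FV$ as in Section A.2, and fix a group. Apply Lemma A.6 to $V_b=V_{I_b}$. Set $\rho_b=\mathrm{rank}(I-\Omega_b)$, and let $\Gamma_c$ be the sum of $V_b\Omega_bV_b^\top$ over the windows of color $c$.

We first show that $\Gamma_c\preceq\theta\Gamma$ with high probability. This is trivial if $\Gamma=0$. Otherwise, on $\mathrm{col}(\Gamma)$, the matrix $\Gamma^{-1/2}\Gamma_c\Gamma^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $\lambda$, and its mean is $I/q$. Lemma C.2 bounds the failure probability by

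$$
r\Big(\frac{e}{q\theta}\Big)^{\theta/\lambda}\le re^{-\theta/\lambda}=\frac1{2\chi q}.
$$

By a union bound, with probability at least $1/2$ we have $\Gamma_c\preceq\theta\Gamma$ for all groups and colors. We work on this event.

Fix a color $c$, and let $V'$ concatenate $V_b\Omega_b$ over its windows. Since $\Omega_b^2\preceq\Omega_b\preceq I$,

$$
V'V'^\top\preceq\Gamma_c\preceq\frac{\theta}{1-\theta}(\Gamma-\Gamma_c)\preceq\frac{\epsilon}{24}V_{\bar J_c}V_{\bar J_c}^\top.
$$

Thus Lemma A.5 applies to $(R_c,J_c)$. In window $b$, the columns of its matrix $X$ lie in $\mathcal S_c+\mathcal U_b^*$, where

$$
\mathcal U_b^*=\mathrm{col}\big((I-\Pi)F_{R_c}V_b(I-\Omega_b)\big),\qquad\dim\mathcal U_b^*\le\rho_b.
$$

By the definition of $P_j$ in Algorithm 3, the objective $f(\mathcal U)$ of a half equals the cost of fitting its columns in $\mathcal S_c+\mathcal U$. So $f(\mathcal U_b^*)$ is at most the cost of $X$ on that half.

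Assign $k=\kappa\rho_b$ to both halves of window $b$. Over all windows of the group, these values sum to at most $K$. By (A.2), (A.3) and Lemma A.5, this assignment has cost at most $(1+3\epsilon)\mathrm{cost}_{R_c}(L^*)$ on $R_c$, plus tolerances. The dynamic program does at least as well in total. There are at most $2\chi n$ tolerances, so (A.4) follows. If $\mathrm{cost}(L^*)=0$, then $X$ fits exactly, and (A.2) removes the tolerances.

It remains to construct the windows. In both constructions we intersect the windows with $[n]$, discard empty ones, and choose an arbitrary anchor in any window that contains no missing set.

For a banded mask, put row $i$ in group $\lfloor(i-1)/w\rfloor\bmod3$ and give it the anchor $z=1+w\lfloor(i-1)/w\rfloor$. Its missing set contains $z$ and lies in $[z-w,z+2w)$. Within a group the anchors are spaced by $3w$, so these windows extend to a partition of the integers.

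For an interval mask, let $z$ be the element of $[\alpha_i,\beta_i]$ divisible by the largest power of two, say $2^p$, and put row $i$ in group $p$. The numbers $z\pm2^p$ are multiples of $2^{p+1}$, so the missing set lies strictly between them. As $z$ ranges over the positive odd multiples of $2^p$, the windows $(z-2^p,z+2^p]$ partition the positive integers. Finally, $0\le p\le\lfloor\log_2n\rfloor$. ∎

### A.4 Proof of Corollary 5.1

*Proof.* We may assume $k\le n$, since dimension $n$ represents $A$ exactly. Use the lower triangular mask. Then $P_t$ keeps the coordinates $t,\dots,n$, and $\pi(t)=t-1$. Run only the forward sweep, and let $o_t^\top$ be row $t$ of $B_t$. We have $\|[H_t,h_t]\|_2=\|C_t\|_2\le1$ and $O_t=e_to_t^\top$. Unrolling (A.1) gives

$$
Y_j=\sum_{i\ge j}e_io_i^\top H_i\cdots H_{j+1}.
$$

So $Y_jh_j$ is column $j$ of $X$. Lemmas A.2 and A.3 now give

$$
\|A-X\|_F^2\le(k+1)\Delta\le\frac{k+1}{k+1-r}\mathrm{OPT}_r.
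$$

Consider a competing recurrence $(H_t^*,h_t^*,o_t^*)$. If its transitions are invertible, put $\Phi_t=H_t^*\cdots H_1^*$. Then $X_{ij}^*=(o_i^{*\top}\Phi_i)(\Phi_j^{-1}h_j^*)$ for $i\ge j$. Thus $X^*$ is the lower triangle of a matrix of rank at most $r$, and $\mathrm{OPT}_r\le\|A-X^*\|_F^2$. By continuity, this inequality also holds for singular transitions. ∎

## B Proof of Supporting Lemmas

We record two immediate consequences of Lines 3–5 of Algorithm 1:

$$
\|C_t\|_2\le1,\qquad G_tG_t^\top-B_tB_t^\top=\delta_t\Pi_t. \tag{B.1}
$$

Here $\Pi_t$ projects onto $\mathrm{col}(G_t)\subseteq\mathrm{col}(P_t)$, and it has rank $k+1$ whenever $\delta_t>0$. Singular values are padded with zeros if $m\le k$.

### B.1 Proof of Lemma A.1

*Proof.* Process the nodes $t\ge1$ in order. Call $t$ *new* if

$$
P_ta_t\notin\mathrm{span}\{P_ta_s:s\text{ is a new proper ancestor of }t\}.
$$

Let the *level* of $t$ be the number of new nodes among $t$ and its ancestors, and let $k^*$ be the largest level. We show that $k^*$ is the least dimension of an exact fit.

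Suppose $f(\mathcal U^*)=0$, and choose $u_t\in\mathcal U^*$ with $P_tu_t=P_ta_t$. If $s$ is an ancestor of $t$, then $P_t=P_tP_s$, so $P_tu_s=P_ta_s$. For a new node $t$, it follows that $u_t$ is outside the span of the $u_s$ at its new proper ancestors. The vectors at the new nodes of any path from the root are therefore independent, and $\dim\mathcal U^*\ge k^*$.

Conversely, for $1\le j\le k^*$, let $y_j$ be the sum of $P_sa_s$ over the new nodes $s$ of level $j$. No such node is an ancestor of another, so their ranges are orthogonal. If one of them, $s$, is $t$ or an ancestor of $t$, then $P_ty_j=P_ta_s$. Hence $P_ta_t\in P_t\,\mathrm{span}\{y_1,\dots,y_{k^*}\}$ for every $t$, and this span is an exact fit.

The procedure stops as soon as a level exceeds $k$. So it needs one span test per node, with at most $k$ spanning vectors. ∎

### B.2 Proof of Lemma A.2

*Proof.* Let $Q_t$ project onto $\mathrm{col}(P_t)\cap(\mathcal U^*)^\perp$. This is the orthogonal complement of $P_t\mathcal U^*$ within $\mathrm{col}(P_t)$. Hence $f(\mathcal U^*)=\sum_t\|Q_ta_t\|_2^2$, and $P_t-Q_t$ is a projection of rank at most $\rho$. If $\delta_t>0$, then

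$$
\mathrm{tr}(Q_t\Pi_t)=k+1-\mathrm{tr}\big((P_t-Q_t)\Pi_t\big)\ge k+1-\rho.
$$

Multiplying the identity in (B.1) by $Q_t$ and taking traces gives

$$
\|Q_tB_t\|_F^2+(k+1-\rho)\delta_t\le\|Q_tG_t\|_F^2=\|Q_tB_{\pi(t)}\|_F^2+\|Q_ta_t\|_2^2. \tag{B.2}
$$

For $s\in\mathrm{ch}(t)$, the ranges of the $Q_s$ are mutually orthogonal subspaces of $\mathrm{col}(Q_t)$. So $\sum_{s\in\mathrm{ch}(t)}\|Q_sB_t\|_F^2\le\|Q_tB_t\|_F^2$. Since $B_0=0$,

$$
\sum_{t\ge1}\|Q_tB_{\pi(t)}\|_F^2\le\sum_{t\ge1}\|Q_tB_t\|_F^2.
$$

Summing (B.2) over $t\ge1$ proves the lemma. ∎

### B.3 Proof of Lemma A.3

*Proof.* Induction from the leaves shows that $\mathrm{col}(Y_t)\subseteq\mathrm{col}(P_t)$. For $t\ge1$, put $d_t=\|P_tB_{\pi(t)}-Y_tH_t\|_F^2$. By (A.1),

$$
B_t-Y_t=\sum_{s\in\mathrm{ch}(t)}(P_sB_t-Y_sH_s).
$$

The summands have orthogonal column spaces, so $\|B_t-Y_t\|_F^2=\sum_{s\in\mathrm{ch}(t)}d_s$.

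Let $D_t=(I-C_tC_t^\top)^{1/2}$. Since $B_t=G_tC_t$,

$$
G_t-Y_tC_t^\top=\big[\,G_tD_t,\ \ B_t-Y_t\,\big]\begin{bmatrix}D_t\\ C_t^\top\end{bmatrix}. \tag{B.3}
$$

The last factor has orthonormal columns, because $D_t^2+C_tC_t^\top=I$. Multiplying by it therefore cannot increase the Frobenius norm. By (B.1), $\|G_tD_t\|_F^2=(k+1)\delta_t$. The left side of (B.3) equals $[P_tB_{\pi(t)}-Y_tH_t,\ P_ta_t-Y_th_t]$. Taking squared norms gives

$$
d_t+\|P_ta_t-Y_th_t\|_2^2\le(k+1)\delta_t+\sum_{s\in\mathrm{ch}(t)}d_s.
$$

Sum over $t\ge1$. Each $d_s$ occurs once on the left and at most once on the right, which proves the lemma. ∎

### B.4 Proof of Lemma A.4

*Proof.* If $M=0$, then $f$ vanishes identically, so assume $M>0$.

We first show that the one subspace $\mathcal U$ serves every node. As before, $\mathrm{col}(\widetilde Y_t)\subseteq\mathrm{col}(P_t)$. Since siblings have orthogonal ranges, Line 7 gives $P_t\widetilde Y_{\pi(t)}=\widetilde Y_t\widetilde H_t$. The matrix $\widetilde H_t$ is invertible, so induction from the root yields

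$$
\mathrm{col}(\widetilde Y_t)=P_t\,\mathrm{col}(\widetilde Y_{\pi(t)})=P_t\,\mathcal U.
$$

Consequently,

$$
f(\mathcal U)\le\sum_{t\ge1}\|P_ta_t-\widetilde Y_th_t\|_2^2. \tag{B.4}
$$

Next we bound the effect of the perturbation. By (B.1) and the orthogonality of siblings,

$$
\|O_t\|_F^2+\sum_{s\in\mathrm{ch}(t)}\|P_sB_t\|_F^2+(k+1)\delta_t=\|G_t\|_F^2=\|P_tB_{\pi(t)}\|_F^2+\|P_ta_t\|_2^2.
$$

Summing over $t\ge1$ gives $\sum_t\|O_t\|_F^2+(k+1)\Delta=M^2$. In particular, $\|O_t\|_F\le M$ and $(k+1)\Delta\le M^2$.

For $t\ge1$, the matrix $Y_t$ is a sum of at most $n$ terms. Each is some $O_s$ times a product of at most $n$ of the matrices $H$. The same expansion with $\widetilde H$ gives $\widetilde Y_t$. All $H_s$ and $\widetilde H_s$ are contractions, and $\|H_s-\widetilde H_s\|_2\le\gamma$. So each product changes by at most $n\gamma$ in spectral norm, and $\|\widetilde Y_t-Y_t\|_F\le n^2\gamma M$.

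Using $\|h_t\|_2\le1$, inequality (B.4), Lemma A.3 and $\gamma\le1$, we conclude that

$$
f(\mathcal U)\le\big(\sqrt{(k+1)\Delta}+n^{5/2}\gamma M\big)^2\le(k+1)\Delta+3n^5\gamma M^2\le(k+1)\Delta+\eta.\qquad∎
$$

### B.5 Proof of Lemma A.5

*Proof.* Write $\mathrm{cost}_R(L^*)=\nu_{\rm out}+\nu_{\rm in}$, where the two terms come from the columns $\bar J$ and $J$. Put

$$
E=(I-\Pi)A_{R,\bar J},\qquad Z=(I-\Pi)F_RV_{\bar J},\qquad g=\nu_{\rm out}-\|E\|_F^2.
$$

Thus $g$ is the algorithm's gain over $L^*$ on $\bar J$. We show that this gain pays for the loss on $J$.

Let $\sigma_i$ be the singular values of $A_{R,\bar J}$, padded with zeros. By Lemma C.1,

$$
\nu_{\rm out}\ge\sum_{i>r}\sigma_i^2\ge\|E\|_F^2+r\sigma_{2r+1}^2.
$$

So $g\ge r\|E\|_2^2\ge0$. Since $Z$ has rank at most $r$,

$$
|\mathrm{tr}(E^\top Z)|\le\sqrt r\,\|E\|_2\|Z\|_F\le\sqrt g\,\|Z\|_F.
$$

Projecting the residual of $L^*$ by $I-\Pi$ now gives

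$$
\nu_{\rm out}\ge\|E-Z\|_F^2\ge\|E\|_F^2+\|Z\|_F^2-2\sqrt g\,\|Z\|_F.
$$

Hence $\|Z\|_F\le(1+\sqrt2)\sqrt g$, and $\|Z\|_F^2\le6g$. By the hypothesis on $V'$,

$$
\|L^*_{R,J}-X\|_F^2=\|(I-\Pi)F_RV'\|_F^2\le\frac{\epsilon}{24}\|Z\|_F^2\le\frac{\epsilon g}{4}.
$$

Apply the triangle inequality and $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$. The left side of the claimed inequality is at most

$$
\nu_{\rm out}-g+(1+\epsilon)^2\nu_{\rm in}+\frac{(1+\epsilon)^2}{4}g.
$$

Since $\epsilon\le1$, this is at most $(1+3\epsilon)(\nu_{\rm out}+\nu_{\rm in})$. ∎

### B.6 Proof of Lemma A.6

*Proof.* For $\tau>0$, maximize

$$
\lambda\sum_b\log\det\Omega_b-\log\det(\Gamma+\tau I)
$$

over $0\prec\Omega_b\preceq I$. The second term is bounded, and the first tends to $-\infty$ as any $\Omega_b$ approaches singularity. So a maximizer exists. At this point, the gradient with respect to $\Omega_b$ is

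$$
Z_b=\lambda\Omega_b^{-1}-V_b^\top(\Gamma+\tau I)^{-1}V_b.
$$

Every direction $-xx^\top$ is feasible, so $Z_b\succeq0$. The direction $I-\Omega_b$ is also feasible, so $\mathrm{tr}(Z_b(I-\Omega_b))\le0$. Both matrices are positive semidefinite, and therefore $Z_b(I-\Omega_b)=0$.

Now consider

$$
\Lambda_b=\Omega_b^{1/2}V_b^\top(\Gamma+\tau I)^{-1}V_b\Omega_b^{1/2}=\lambda I-\Omega_b^{1/2}Z_b\Omega_b^{1/2}.
$$

It satisfies $0\preceq\Lambda_b\preceq\lambda I$, which gives $V_b\Omega_bV_b^\top\preceq\lambda(\Gamma+\tau I)$. Its eigenvalue $\lambda$ has multiplicity $\dim\ker Z_b\ge\mathrm{rank}(I-\Omega_b)$. Hence

$$
\lambda\sum_b\mathrm{rank}(I-\Omega_b)\le\sum_b\mathrm{tr}\,\Lambda_b=\mathrm{tr}\big(\Gamma(\Gamma+\tau I)^{-1}\big)\le r.
$$

Let $\tau\to0$ along a subsequence on which all $\Omega_b$ converge. The matrix inequalities pass to the limit. So does the rank bound, because rank is lower semicontinuous. ∎

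## C Auxiliary Lemmas

**Lemma C.1** (Eckart and Young, 1936). If $X$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\mathrm{rank}(Y)\le r$, then $\|X-Y\|_F^2\ge\sum_{i>r}\sigma_i^2$. The truncated SVD attains equality.

**Lemma C.2** (Tropp, 2012, from Theorem 1.1). Let $X_1,\dots,X_N$ be independent random positive semidefinite $d\times d$ matrices with $\|X_i\|_2\le\lambda$. Let $\mu=\|\sum_i\mathbb EX_i\|_2>0$. For every $t\ge\mu$,

$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|_2\ge t\Big)\le d\,(e\mu/t)^{t/\lambda}.
$$
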